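\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Convergence and Non-convergence of the Iterates of an Interior Point Algorithm on Linear Semi-definite Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
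\maketitle

\begin{abstract}
On a linear program, the iterates of the predictor-corrector interior point algorithm are known to converge to the analytic center of the solution set. On semi-definite programs, the local analysis of the unmodified algorithm has concentrated on the duality gap. We ask whether the iterates themselves converge when the algorithm, with the longest predictor step and the dual HKM or NT direction, is applied to the homogeneous feasibility model of a linear semi-definite feasibility problem (LSDFP). They need not. For every admissible choice of neighborhoods, we give strictly complementary $7\times 7$ LSDFPs on which the iterates approach a stable cycle of solutions of any prescribed period. On other such LSDFPs they move from one side of the analytic center to the other in any prescribed order, and can accumulate on a Cantor set. In contrast, for neighborhoods below a size that depends only on the dimension, we prove that the iterates converge on every LSDFP that is strictly feasible or has no strictly complementary solution. For such neighborhoods, convergence can therefore fail only at singularity degree one.
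\end{abstract}

\section{Introduction}\label{sec:intro}

A linear semi-definite feasibility problem (LSDFP) asks for a positive semi-definite matrix in a given affine space. The linear matrix inequalities of control theory have this form, and so do sum of squares decompositions. Such problems are usually solved by interior point methods. We consider the predictor-corrector algorithm of Mizuno, Todd and Ye \cite{MTY}, in the version that Potra and Sheng \cite{PS} gave for the homogeneous feasibility model of a semi-definite program (SDP).

Sim \cite{Sim} studies this algorithm on LSDFPs, assuming strict complementarity and a dual feasible initial iterate. As in earlier work \cite{KSS,PS2,Sim11}, the quantity studied is the duality gap $\mu_k$. An LSDFP typically has many solutions, however, and $\mu_k\to0$ does not say that the algorithm settles on one of them. This leads to the question of the present paper: \emph{for which LSDFPs do the iterates converge?}

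For linear programs the corresponding question has a clean answer. Gonzaga and Tapia \cite{GT} proved that the Mizuno-Todd-Ye iterates converge to the analytic center of the solution set. Extensions to linear complementarity problems and to infeasible algorithms are given in \cite{BG,BP}. For SDPs, the central path converges \cite{HKR}, and its limit is the analytic center under strict complementarity \cite{LSZ}, though not in general \cite{HKR,SWW}. Iterates inherit this convergence if the neighborhood of the path is made to shrink, as in \cite{KSS,LSZ}. Recent work on problems without strict complementarity \cite{MST} also changes the algorithm, by using higher-order predictors. For the unmodified algorithm on an SDP with many solutions, we know of neither a general convergence theorem nor a counterexample. Chaotic behavior has been found in affine scaling methods, which have no centering step \cite{BFGR,CB}, and a non-convergent central path has been constructed for a specially designed barrier \cite{BoPa}. Neither concerns iterates that are recentered at every iteration towards a convergent path.

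In this paper, we answer the question for the longest predictor step, which is the step used in \cite{GT,MTY}. Theorem \ref{thm:conv} shows that, for small neighborhoods, the iterates converge from every initial iterate if the LSDFP is strictly feasible, and also if it has \emph{no} strictly complementary solution. Theorem \ref{thm:main}, our main result, shows that in the remaining case they can be asymptotically periodic with any period, or chaotic, whatever the size of the neighborhoods. The examples satisfy all the assumptions of \cite{Sim}. As a by-product, they show that Theorem 4.1 of \cite{Sim} does not hold for the longest step (Remark \ref{rem:sim}).

Both theorems come from rescaling an iteration so that it becomes, exactly or in the limit, a map that does not depend on $\mu_k$. Without strict complementarity the central path stays curved, the predictor steps stay short, and the map is a contraction. With strict complementarity the predictor steps can be very long, and they magnify the error left by the corrector. In our examples the map is then a small perturbation of $z\mapsto\lambda z(1-z)^2$, where $\lambda>0$ can be chosen freely.

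Sections \ref{sec:model} and \ref{sec:alg} describe the model and the algorithm. Section \ref{sec:conv} proves convergence, Section \ref{sec:non} constructs the examples, and Section \ref{sec:concl} concludes. The appendix contains the expansion on which the examples rest.

\subsection{Notations}

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$, and $\ip{X}{Y}=\Tr(XY)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the induced norm of a derivative. A block diagonal matrix is written $\Diag(\cdot,\ldots,\cdot)$. In $\R^4$, the unit vectors are $e_1,\ldots,e_4$, their sum is $e$, and products and quotients of vectors are taken entry by entry.

\section{An LSDFP and its Homogeneous Feasibility Model}\label{sec:model}

Let $A_1,\ldots,A_m\in S^n$ be linearly independent and let $b\in\R^m$. The LSDFP is to find $X$ with
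\begin{equation}\label{lsdfp}
\Tr(A_iX)=b_i,\quad i=1,\ldots,m,\qquad X\in S^n_+ .
\end{equation}
We assume throughout that (\ref{lsdfp}) has a solution. It is \emph{strictly feasible} if it has a solution in $S^n_{++}$. The following two conditions are assumed in \cite{Sim}.
\begin{description}
\item[(D)] The span of $A_1,\ldots,A_m$ contains a positive definite matrix.
\item[(SC)] There are a solution $X$ of (\ref{lsdfp}) and a matrix $Y\in S^n_+$ in the span of $A_1,\ldots,A_m$ with $XY=0$ and $X+Y\in S^n_{++}$.
\end{description}
Under (D) the solution set is compact. Its \emph{analytic center} is the solution of maximal rank with the largest product of positive eigenvalues. Condition (SC) is strict complementarity. In the terminology of \cite{Sturm}, the singularity degree of (\ref{lsdfp}), for $b\ne0$, is zero if it is strictly feasible, one if it satisfies (SC) but is not strictly feasible, and at least two if (SC) fails.

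The homogeneous feasibility model \cite{PS,Sim} of (\ref{lsdfp}) is
\[
\Tr(A_iX)=b_i\tau\ \ (1\le i\le m),\quad \sum_{i=1}^m y_iA_i+Y=0,\quad \kappa=b^Ty,\quad X,Y\in S^n_+,\quad\tau,\kappa\ge0 .
\]
Put $N=n+1$, $U=\Diag(X,\tau)$ and $V=\Diag(Y,\kappa)$, and let $\cS\subset S^N$ be the space of matrices with this block structure. The subspace
\[
L=\{\Diag(X,\tau)\ ;\ \Tr(A_iX)=b_i\tau,\ i=1,\ldots,m\}
\]
has orthogonal complement $L^\perp=\{\Diag(-\sum_i y_iA_i,\,b^Ty)\ ;\ y\in\R^m\}$ in $\cS$. The model therefore reads
\begin{equation}\label{model}
U\in L\cap S^N_+,\qquad V\in L^\perp\cap S^N_+ .
\end{equation}
Since (\ref{lsdfp}) is feasible, every solution of (\ref{model}) has $\kappa=0$. Hence (SC) holds if and only if some solution of (\ref{model}) has $U+V\in S^N_{++}$.

\section{An Infeasible Interior Point Algorithm on the Model}\label{sec:alg}

For positive definite $U,V\in\cS$ and $\mu>0$, the distance from the central path is measured by
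\[
\Gamma(U,V,\mu)=\|V^{1/2}UV^{1/2}/\mu-I\|=\big(\Tr[(UV/\mu-I)^2]\big)^{1/2}.
\]
The Newton equation with target $\mu'\ge0$ is
\begin{equation}\label{newton}
\Delta U+\cE_{U,V}(\Delta V)=\mu'V^{-1}-U .
\end{equation}
We consider two search directions. The one called dual HKM in \cite{Sim} has $\cE_{U,V}(Z)=\frac12(UZV^{-1}+V^{-1}ZU)$. The Nesterov-Todd (NT) direction has $\cE_{U,V}(Z)=WZW$, where $W$ is positive definite and $WVW=U$. \emph{Everything below holds for either direction.} In both cases $\cE=\cE_{U,V}$ is self-adjoint, positive definite and analytic in $(U,V)$, and
\begin{equation}\label{Eid}
\cE(V)=U,\qquad \cE(U^{-1})=V^{-1}.
\end{equation}
In particular, $(Z,Z')\mapsto Z+\cE(Z')$ is a bijection from $L\times L^\perp$ to $\cS$, so the linear systems below have unique solutions.

\begin{algorithm}\label{alg}
(Algorithm 4.1 of \cite{Sim}, with its step length $\bar\alpha=\alpha_2$.) Fix \emph{admissible} parameters, that is, $0<\beta_2<1/2$ and $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1<\beta_2$. An \emph{initial iterate} is a positive definite pair $U_0,V_0\in\cS$ with $\Gamma(U_0,V_0,\mu_0)\le\beta_1$, where $\mu_0=\ip{U_0}{V_0}/N$. For $k=0,1,\ldots$, do the following.
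\begin{description}
\item[Predictor step.] Solve (\ref{newton}) at $(U_k,V_k)$ with $\mu'=0$, $U_k+\Delta U\in L$ and $V_k+\Delta V\in L^\perp$. Let $\bar\alpha$ be the supremum of those $\tilde\alpha\in[0,1)$ such that, for all $\alpha\in[0,\tilde\alpha]$, the pair $(U_k+\alpha\Delta U,V_k+\alpha\Delta V)$ is positive definite and
\[
\Gamma(U_k+\alpha\Delta U,\,V_k+\alpha\Delta V,\,(1-\alpha)\mu_k)\le\beta_2 .
\]
Put $\bar U_k=U_k+\bar\alpha\Delta U$, $\bar V_k=V_k+\bar\alpha\Delta V$ and $\mu_{k+1}=(1-\bar\alpha)\mu_k$.
\item[Corrector step.] Solve (\ref{newton}) at $(\bar U_k,\bar V_k)$ with $\mu'=\mu_{k+1}$, $\Delta U\in L$ and $\Delta V\in L^\perp$. Put $U_{k+1}=\bar U_k+\Delta U$ and $V_{k+1}=\bar V_k+\Delta V$.
\end{description}
\end{algorithm}

We write $U_k=\Diag(X_k,\tau_k)$ and $V_k=\Diag(Y_k,\kappa_k)$. The approximate solution of (\ref{lsdfp}) at iteration $k$ is $X_k/\tau_k$. We have omitted the stopping test, and also the multiplier $y_k$, which does not affect the other variables. If $\bar\alpha=1$, the predictor step solves (\ref{model}) exactly and the run ends. The initial iterate is \emph{dual feasible} if $Y_0$ lies in the span of the $A_i$. These are the initial iterates proposed in \cite{Sim}.

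\begin{remark}\label{rem:inv}
Let $G$ be invertible with diagonal blocks of orders $n$ and $1$, and let $t>0$. The substitution
\begin{equation}\label{inv}
(U,V,L,\mu)\mapsto(GUG^T,\ t^{-1}G^{-T}VG^{-1},\ GLG^T,\ \mu/t)
\end{equation}
preserves $\Gamma$ and commutes with both steps. We may therefore take $\mu_0=1$, and we do so from now on.
\end{remark}

Taking the inner product of (\ref{newton}) with $V$, and using $L\perp L^\perp$, shows that $\ip{\Delta U}{\Delta V}=0$ in both steps. By induction, $(U_k,V_k)$ and $(\bar U_{k-1},\bar V_{k-1})$ satisfy $\ip UV=N\mu$ and
\begin{equation}\label{level}
U\in\mu U_0+L,\qquad V\in\mu V_0+L^\perp,
\end{equation}
with $\mu=\mu_k$. Expanding $\ip{U-\mu U_0}{V-\mu V_0}=0$ gives
\begin{equation}\label{bounded}
\ip{U}{V_0}+\ip{U_0}{V}=N(1+\mu),
\end{equation}
so the iterates are bounded.

\section{Convergence of the Iterates}\label{sec:conv}

In this section $\beta=\beta_2$, and $K$ denotes positive constants that depend only on $n$.

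For $\mu\in(0,1]$, both affine spaces in (\ref{level}) contain positive definite matrices. Hence they contain a unique positive definite pair $(U(\mu),V(\mu))$ with $U(\mu)V(\mu)=\mu I$, see \cite{KSH}. This central path is analytic and semi-algebraic in $\mu$, and satisfies (\ref{bounded}). The use of real algebraic geometry to study its limit goes back at least to \cite{HKR}. We need the fact that a semi-algebraic function of $\mu$ has a convergent Puiseux expansion for small $\mu>0$ \cite{BPR}. In particular, it has a limit as $\mu\downarrow0$ if it is bounded.

Let $\Pi_\mu$ be the orthogonal projector of $\cS$ onto $L_\mu=U(\mu)^{-1/2}LU(\mu)^{-1/2}$, and let $G(\mu,t)=U(t\mu)^{-1/2}U(\mu)^{1/2}$. For any orthogonal projector $\Pi$ on $\cS$, put
\[
S=I-\Pi I,\qquad T=S-S^2,\qquad\delta(\Pi)=\|T\| .
\]

\begin{proposition}\label{prop:path}
As $\mu\downarrow0$, the quantities $U(\mu)$, $V(\mu)$ and $\Pi_\mu$ have limits $U^*$, $V^*$ and $\Pi^*$. Moreover:
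\begin{enumerate}[(a)]
\item There is a matrix $H^*$ with $\|H^*\|\le\sqrt N$ such that $G(\mu,t)\to t^{H^*}$ uniformly for $t\in[1/2,1]$.
\item If (SC) fails, then $\delta(\Pi^*)\ge2^{-N-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The three functions are bounded and semi-algebraic, so they converge. Write $U=U(\mu)$ and $V=\mu U^{-1}$. Differentiating (\ref{level}) shows that $\mu U'-U$ and $U''$ lie in $L$, and that $\mu V'-V$ and $V''$ lie in $L^\perp$. Put $S_1=\mu U^{-1/2}U'U^{-1/2}$ and $S_2=\mu^2U^{-1/2}U''U^{-1/2}$. The four inclusions become
\[
S_1-I\in L_\mu,\qquad S_2\in L_\mu,\qquad S_1\in L_\mu^\perp,\qquad S_2+2(S_1-S_1^2)\in L_\mu^\perp .
\]
Thus $S_1=S$ and $S_2=-2\Pi_\mu T$, where $S$ and $T$ belong to $\Pi_\mu$.

(a) Let $H(\mu)=-\mu U^{-1/2}(U^{1/2})'$. In an eigenbasis of $U$ with eigenvalues $u_i$, we have $H_{ij}=-S_{ij}\sqrt{u_j}/(\sqrt{u_i}+\sqrt{u_j})$. So $\|H(\mu)\|\le\|S\|\le\sqrt N$, and $H(\mu)$ has a limit $H^*$. The claim follows from $t\,\partial_tG=H(t\mu)G$ and $G(\mu,1)=I$.

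(b) Take elements of maximal rank in the two cones in (\ref{model}). Their sum is singular, so some unit vector $v$ is annihilated by every element of both cones. We use Sturm's error bound \cite{Sturm}: a bounded family in $S^N_+$ at distance $O(\mu)$ from a subspace is at distance $O(\mu^{2^{-N}})$ from the intersection of that subspace with $S^N_+$. By (\ref{level}), the leading Puiseux exponents $\gamma$ of $v^TU(\mu)v$ and $\gamma'$ of $v^TV(\mu)v$ are therefore at least $2^{-N}$. Since $(v^TUv)(v^TVv)\ge\mu$, we also have $\gamma+\gamma'\le1$. Hence $\gamma(1-\gamma)\ge2^{-N-1}$. Finally,
\[
\gamma(1-\gamma)=\lim_{\mu\downarrow0}\frac{|\mu^2v^TU''v|}{v^TUv}\le\limsup_{\mu\downarrow0}\|S_2\|\le2\delta(\Pi^*).\qedhere
\]
\end{proof}

Given a pair that satisfies (\ref{level}), apply (\ref{inv}) with $G=U(\mu)^{-1/2}$ and $t=\mu$. The result is
\begin{equation}\label{dev}
I+P=U(\mu)^{-1/2}\,U\,U(\mu)^{-1/2},\qquad I+Q=V(\mu)^{-1/2}\,V\,V(\mu)^{-1/2},
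\end{equation}
with $P\in L_\mu$ and $Q\in L_\mu^\perp$. We call $R=P+Q$ the \emph{deviation} of the pair. It determines the pair, since $P=\Pi_\mu R$. The corrector step replaces $R$ by $\cC(\Pi_\mu,R)$, where $\cC$ is a smooth function defined for all orthogonal projectors $\Pi$ on $\cS$ and all $\|R\|<1$.

\begin{proposition}\label{prop:corr}
Let $\beta\le1/8$.
\begin{enumerate}[(a)]
\item A positive definite pair satisfying (\ref{level}) and $\Gamma(U,V,\mu)\le\beta$ has $\|R\|\le4\beta$.
\item If $\Pi R=0$, then $\cC(\Pi,R)=0$. There is $K_1$, depending only on $n$, such that $\|\partial_R\cC(\Pi,R)\|\le K_1\|R\|$ for $\|R\|\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $I+Q=(I+P)^{-1/2}(I+Z)(I+P)^{-1/2}$, so that $\|Z\|\le\beta$, and put $W=I-(I+P)^{-1}$. From $\ip PQ=0$ we get $\ip PW=\ip WZ$. Since $P=W(I-W)^{-1}$, this gives $\|W\|^2/(1+\|W\|)\le\beta\|W\|$. Hence $\|W\|\le\beta/(1-\beta)$ and $\|P\|\le\beta/(1-2\beta)\le2\beta$. The same argument applies to $Q$.

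(b) If $P=0$, then $\Delta U=0$ and $\Delta V=-Q$ solve the scaled corrector system, by (\ref{Eid}). In general, (\ref{newton}) gives $\Delta U+\Delta V=-R+O(\|R\|^2)$, so $\partial_R\cC(\Pi,0)=0$. The bound follows because the set of projectors is compact.
\end{proof}

Put $r=16K_1\beta^2$, and take $\beta$ so small that $r\le1/2$. By Proposition \ref{prop:corr}, the deviation $R_k=P_k+Q_k$ of $(U_k,V_k)$ satisfies
\begin{equation}\label{ball}
\|R_k\|\le r\qquad(k\ge1).
\end{equation}
For $\|R\|\le r$, let $(U_\alpha,V_\alpha)$ be the point reached by a predictor step of length $\alpha$ from $(I+\Pi R,\,I+R-\Pi R)$, where $L$ is the range of $\Pi$ and $\mu=1$. Let $\bar\alpha(\Pi,R)$ be the step length of Algorithm \ref{alg}.

\begin{proposition}\label{prop:step}
If $\beta$ is below a positive threshold depending only on $n$, then $\bar\alpha(\Pi,R)\ge\sqrt\beta/K$. On the set where $\delta(\Pi)\ge2^{-N-3}$ and $\|R\|\le r$, the function $\bar\alpha$ is continuous, less than $1/2$, and Lipschitz in $R$ with constant $K\beta^{-1/2}$.
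\end{proposition}

\begin{proof}
For $R=0$ we have $U_\alpha=I-\alpha S$ and $V_\alpha=I-\alpha(I-S)$. Hence, for $0\le\alpha\le1/2$,
\[
\frac{U_\alpha V_\alpha}{1-\alpha}-I=uT+B(\Pi,R,\alpha),\qquad u=\frac{\alpha^2}{1-\alpha},
\]
where $B$ is smooth and vanishes at $R=0$. Thus $\|B\|+\|\partial_\alpha B\|\le K\beta^2$ and $\|\partial_RB\|\le K$. Put $\varphi=\Tr[(uT+B)^2]$ and $\delta=\delta(\Pi)\le K$. As long as $\varphi<1$, the pair stays positive definite and $\varphi=\Gamma^2$. For small $\beta$ we have $\varphi<\beta^2$ whenever $u\delta\le\beta/2$. This proves the lower bound.

Now let $\delta\ge2^{-N-3}$. For small $\beta$, the value $u\delta=2\beta$ is reached at some $\alpha<1/2$, and there $\varphi>\beta^2$. In the range $\beta/2\le u\delta\le2\beta$ we have $\sqrt\beta/K\le\alpha\le K\sqrt\beta$, and so
\[
\partial_\alpha\varphi\ge2uu'\delta^2-K\beta^{5/2}\ge\beta^{3/2}/K,\qquad\|\partial_R\varphi\|\le K\beta .
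\]
Thus $\bar\alpha$ is the unique root of $\varphi=\beta^2$ in this range, and the implicit function theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:conv}
For every $n$ there is $\beta^*(n)>0$ with the following property. Let $\beta_2\le\beta^*(n)$, and suppose that (\ref{lsdfp}) is strictly feasible or does not satisfy (SC). Then, in every infinite run of Algorithm \ref{alg}, $(U_k,V_k)$ converges to a solution of (\ref{model}) and $X_k/\tau_k$ converges to a solution of (\ref{lsdfp}). If (\ref{lsdfp}) is strictly feasible and the initial iterate is dual feasible, the latter limit is the analytic center.
\end{theorem}

\begin{proof}
By (\ref{ball}) and Proposition \ref{prop:step}, $\mu_k\to0$. Let $Z=\Diag(X,1)\in L$, where $X$ solves (\ref{lsdfp}). Then
\begin{equation}\label{ZV}
\kappa_k\le\ip Z{V_k}=\mu_k\ip Z{V_0}.
\end{equation}
Also $\tau_k\kappa_k\ge(1-r)^2\mu_k$ by (\ref{dev}) and (\ref{ball}). So $\tau_k$ is bounded away from zero. In view of (\ref{level}), the first assertion follows once $(U_k,V_k)$ is shown to converge.

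Suppose first that (SC) fails. By Proposition \ref{prop:path}(b), the second part of Proposition \ref{prop:step} applies to $\Pi^*$, and to $\Pi_\mu$ for small $\mu$. For $\|R\|\le r$, put $\alpha=\bar\alpha(\Pi_\mu,R)$, $t=1-\alpha$ and $G=G(\mu,t)$. The deviations after the predictor step and after the corrector step are
\[
\bar R_\mu(R)=GU_\alpha G^T+t^{-1}G^{-T}V_\alpha G^{-1}-2I,\qquad
\Psi_\mu(R)=\cC(\Pi_{t\mu},\bar R_\mu(R)).
\]
Thus $R_{k+1}=\Psi_{\mu_k}(R_k)$. Proposition \ref{prop:corr} gives $\|\bar R_\mu(R)\|\le4\beta$ and $\|\Psi_\mu(R)\|\le r$.

Define $\bar R^*$ and $\Psi^*$ by the same formulas, with $\Pi^*$ in place of both projectors and $t^{H^*}$ in place of $G$. By Propositions \ref{prop:path} and \ref{prop:step}, $\bar R_\mu\to\bar R^*$ and $\Psi_\mu\to\Psi^*$ uniformly on the ball $\|R\|\le r$. So the limits obey the same two bounds. Since $\|H^*\|\le\sqrt N$, the map $\bar R^*$ has Lipschitz constant $K\beta^{-1/2}$. By Proposition \ref{prop:corr}(b), $\Psi^*$ has Lipschitz constant $4K_1\beta\cdot K\beta^{-1/2}$, which is at most $1/2$ if $\beta^*(n)$ is small. Let $R^*$ be its fixed point. Then
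\[
\|R_{k+1}-R^*\|\le\tfrac12\|R_k-R^*\|+o(1),
\]
so $R_k\to R^*$. Hence $P_k$ and $Q_k$ converge, and by (\ref{dev}) so do $U_k$ and $V_k$.

Suppose next that (\ref{lsdfp}) is strictly feasible. Here we follow the idea of \cite{GT}. Take $Z$ positive definite in (\ref{ZV}), so that $V_k=O(\mu_k)$. In the same way $V(\mu)=O(\mu)$, and so $U^*$ is positive definite. By (\ref{dev}) and (\ref{ball}), the pairs $(U_k,V_k/\mu_k)$ stay in a compact set of positive definite pairs. The predictor system can be written as
\[
\Delta U+\cE_{U_k,V_k/\mu_k}\big((V_k+\Delta V)/\mu_k\big)=0,\qquad \Delta U\in-\mu_kU_0+L,\qquad V_k+\Delta V\in L^\perp ,
\]
so $\Delta U=O(\mu_k)$. The deviation $\bar P_k+\bar Q_k$ of $(\bar U_k,\bar V_k)$ therefore has $\bar P_k-P_k\to0$. With $\Pi=\Pi_{\mu_{k+1}}$, Proposition \ref{prop:corr} gives
\[
\|P_{k+1}\|\le\|\cC(\Pi,\bar P_k+\bar Q_k)-\cC(\Pi,\bar Q_k)\|\le4K_1\beta\|\bar P_k\|\le\tfrac12\|P_k\|+o(1).
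\]
Hence $P_k\to0$ and $(U_k,V_k)\to(U^*,0)$. Finally, $U(\mu)^{-1}=V(\mu)/\mu\in V_0+L^\perp$. If the initial iterate is dual feasible, it follows that the inverse of $\lim X_k/\tau_k$ lies in the span of the $A_i$. This is the optimality condition for the analytic center.
\end{proof}

\begin{remark}\label{rem:size}
For $\beta_2\le\beta^*(n)$ and any feasible LSDFP, (\ref{dev}) and (\ref{ball}) show that every accumulation point $U$ of $(U_k)$ satisfies $(1-r)U^*\preceq U\preceq(1+r)U^*$. Any oscillation of the iterates thus has relative size $O(\beta_2^2)$.
\end{remark}

\section{Non-convergence of the Iterates}\label{sec:non}

From now on $\beta_1,\beta_2$ are arbitrary admissible parameters. For $\nu,\eps>0$, consider the problem of finding $X\in S^7_+$ with
\begin{equation}\label{ex}
\begin{gathered}
X_{11}+X_{55}=2,\qquad X_{33}=1,\qquad X_{12}=0,\qquad X_{34}=0,\\
X_{22}+X_{44}+X_{66}+X_{77}=0,\qquad(\nu-1)\eps^2X_{22}+X_{44}+\eps(X_{66}-X_{77})=0 .
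\end{gathered}
\end{equation}
The six constraint matrices are linearly independent. Their span contains $I$, so (D) holds. The solutions include the segment
\[
X[\vartheta]=\Diag(1+\vartheta,0,1,0,1-\vartheta,0,0),\qquad|\vartheta|\le1,
\]
and $X[0]$ is the analytic center. Condition (SC) holds with $X=X[0]$ and $Y=I-X[0]$.

\subsection{Reduction to a Map of an Interval}

Let $\cD\subset\cS$ consist of the block diagonal matrices with blocks of orders $2,2,1,1,1,1$. This is the block structure of the data, so $L^\perp\subset\cD$. By uniqueness of the Newton directions, a run that starts in $\cD\times\cD$ stays there. For $U,V\in\cD$, put
\begin{align*}
a&=(U_{11},U_{33},U_{55},U_{88}), & x&=(U_{22},U_{44},U_{66},U_{77}),\\
c&=(V_{11},V_{33},V_{55},V_{88}), & d&=(V_{22},V_{44},V_{66},V_{77}),
\end{align*}
and $q=(V_{12},V_{34},0,0)$. Note that $\tau=a_4$. Let
\[
\cA=\mathrm{span}\{e,\,e_1-e_3\},\qquad h=((\nu-1)\eps^2,1,\eps,-\eps),\qquad\cM=\{e,h\}^\perp .
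\]
Then $U\in L$ if and only if $U$ is diagonal, $a\in\cA$ and $x\in\cM$. Likewise, $V\in L^\perp$ if and only if $c\in\cA^\perp$ and $d\in\cM^\perp$.

We define the \emph{rescaled iteration} $F$ on pairs in $\cD\times\cD$ with $\mu=1$. It performs one iteration of Algorithm \ref{alg}, and then applies (\ref{inv}) with $t=1-\bar\alpha$ and
\[
G=\Diag(1,\pm t^{-1/2},1,\pm t^{-1/2},1,t^{-1/2},t^{-1/2},1).
\]
The signs are chosen to make $q_1,q_2\ge0$. This substitution restores $\mu=1$. It fixes $a$ and $d$, divides $x$ and $c$ by $t$, and divides the off-diagonal entries by $\pm\sqrt t$. Scalings of this kind are standard under strict complementarity, see for example \cite{LSZ,SZ}. For (\ref{ex}) the substitution preserves $L$, so the orbits of $F$ are exactly the rescaled runs of the algorithm.

The map $F$ preserves the conditions
\begin{equation}\label{Sigma}
U\text{ diagonal},\quad a\in\cA,\quad c\in e+\cA^\perp,\quad x\in e+\cM,\quad d\in\cM^\perp,\quad e^T(a+d)=8 .
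\end{equation}
The last one says that $\ip UV=8$. Let $\Sigma$ be the set of pairs satisfying (\ref{Sigma}). On $\Sigma$ we have $c_1=c_3$ and $d\in\cM^\perp$, so every initial iterate in $\Sigma$ is dual feasible.

Let $J$ be the orthogonal projector onto $\cM$, let $h^\circ=h-\frac14(e^Th)e$, and let $\eta=\eps^{1/3}$. Given constants $\ell^*$ and $C>0$, we introduce coordinates on $\Sigma$ by
\begin{equation}\label{coord}
\begin{aligned}
a&=(1+\eps^2\ell)\big(e+C\eps^4g\,(e_1-e_3)\big),\qquad & \ell&=\ell^*+\eta\ell',\\
x&=e+\eps^2\eta^2(\xi_1Je_1+\xi_2Je_3), & c&=e+\eps^2\gamma,\quad\gamma\in\cA^\perp,\\
d&=e+\eps^2(\psi h^\circ-\ell e), & q_2^2&=\eps^4w,\qquad q_1^2=\nu\eps^2z\,q_2^2 .
\end{aligned}
\end{equation}
We collect them as $\zeta=(z,g,v)$, where $v=(\ell',\gamma,\xi,\psi,w)\in\R^7$. For bounded $\zeta$ we have $\Gamma=O(\eps^2)$, so these pairs are valid initial iterates when $\eps$ is small.

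\begin{proposition}\label{prop:map}
There are constants $\lambda_0>0$, $\theta\in(0,1/15)$ and $\theta'\in(0,1/2)$, depending only on $\beta_2$ and the direction, with the following property. For every $\nu>0$, there are $\ell^*$, $C>0$ and $v^*=(0,\gamma^*,0,\psi^*,w^*)$ with $w^*>0$ such that, as $\eps\downarrow0$,
\begin{equation}\label{F}
F(\zeta)=F_0(\zeta)+O(\eta),\qquad
F_0(z,g,v)=\big(f(z),\ -\theta g+z(1-z),\ v^*-(\theta'\ell',0,\ldots,0)\big).
\end{equation}
Here $f(z)=\lambda z(1-z)^2$ and $\lambda=\lambda_0\nu^2$. The estimate holds in the $C^1$ norm on every compact subset of $\{z>0,\ w>0\}$. On such a set, $(1-\bar\alpha)/\eps^4$ lies between two positive constants.
\end{proposition}

The proof is in the appendix. If an orbit $\zeta_k=(z_k,g_k,v_k)$ of $F$ stays in such a compact set, then $\mu_k\to0$. Undoing the rescaling gives
\begin{equation}\label{display}
X_k/\tau_k=X[C\eps^4g_k]+O(\mu_k),
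\end{equation}
with no error in the $(1,1)$ entry. Thus $z$ drives the dynamics, and $g$ records the position of the iterate along the solution set.

\subsection{Periodic and Chaotic Iterates}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Algorithm \ref{alg} be applied to (\ref{ex}), with any admissible $\beta_1,\beta_2$ and with the dual HKM or the NT direction.
\begin{enumerate}[(a)]
\item For every integer $p\ge2$ there is $\nu>0$ such that the following holds for all small $\eps>0$. There is a set of initial iterates, open in $\cD\times\cD$ and containing dual feasible ones, from each of which $X_k/\tau_k-X[\vartheta_k]\to0$ for some sequence $(\vartheta_k)$ of least period $p$.
\item There is $\nu>0$ such that, for all small $\eps>0$, some $c_0>0$ has the following property. For every sequence of signs $\sigma_0,\sigma_1,\ldots\in\{-1,1\}$, there is a dual feasible initial iterate from which
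\[
\sigma_k\big((X_k/\tau_k)_{11}-1\big)\ge c_0\qquad\text{for all }k\ge0 .
\]
If every finite word of signs occurs in $(\sigma_k)$, then the set of accumulation points of $X_k/\tau_k$ in this run contains a Cantor set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first find an attracting cycle of $F_0$. For $\lambda\in[27/4,9]$, the function $f$ increases on $[0,1/3]$ from $0$ to $4\lambda/27\ge1$, and $f'(1/3)=0$. Let $\phi_\lambda$ be the inverse of this branch. It maps $(0,1/3]$ into itself. Consider the equation
\[
f(4\lambda/27)=\phi_\lambda^{\,p-2}(1/3).
\]
The right side lies in $(0,1/3]$. The left side is $0$ at $\lambda=27/4$ and $4/3$ at $\lambda=9$. So there is a root $\lambda\in(27/4,9)$, and we take $\nu=\sqrt{\lambda/\lambda_0}$.

The orbit $(z_k)$ of $1/3$ under $f$ has period $p$. In each period, one term exceeds $1$ and the others lie in $(0,1/3]$. Let $(g_k)$ be the unique $p$-periodic solution of $g_{k+1}+\theta g_k=z_k(1-z_k)$. The right side is negative exactly once in each period, so $(g_k)$ has least period $p$. The points $(z_k,g_k,v^*)$ form a cycle of $F_0$. Along it, the derivative of $F_0^p$ is triangular, with eigenvalues $0$, $(-\theta)^p$ and $(-\theta')^p$. By (\ref{F}), for small $\eps$ the map $F$ has a nearby $p$-cycle at which the derivative of $F^p$ on $\Sigma$ has spectral radius less than $1$. Its $g$-coordinates still have least period $p$.

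Fix such an $\eps$. We now allow initial iterates outside $\Sigma$. By Remark \ref{rem:inv}, it suffices to work on the manifold $\{(U,V)\in\cD\times\cD\ ;\ \ip UV=8\}$. There $F$ is smooth near the cycle, because $q_1,q_2>0$ and the appendix shows that $\bar\alpha<1$ is the first root, and a simple root, of $\Gamma^2=\beta_2^2$. Put
\[
\rho=(a\bmod\cA,\ \ d\bmod\cM^\perp,\ \ U_{12},\ U_{34}),\qquad\rho'=(c\bmod\cA^\perp,\ \ x\bmod\cM).
\]
The set $\Sigma$ is a level set of $(\rho,\rho')$ on which $\rho=0$. It is a regular level set, since moving $a$ along $e$ changes $\ip UV$ but not $(\rho,\rho')$.

One iteration multiplies $U\bmod L$ and $V\bmod L^\perp$ by $t=1-\bar\alpha$. Hence $F$ preserves $\rho'$, and multiplies each component of $\rho$ by $t$ or $\pm\sqrt t$. On the level set of $\rho'$ through the cycle, the derivative of $F^p$ at a periodic point is therefore block triangular, with spectral radius less than $1$. In local coordinates and a suitable norm, $F^p$ contracts a small ball of this level set into its interior. The same then holds on all nearby level sets of $\rho'$.

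So every orbit that starts near the cycle converges to a nearby $p$-cycle, on which $\rho=0$. Along that cycle $a_1/a_4$ still has least period $p$. Since $\mu_k\to0$, undoing the rescaling proves (a).

(b) Take $\nu=4/\sqrt{\lambda_0}$, so that $\lambda=16$, and let $I_{1}=[3/5,7/8]$ and $I_{-1}=[9/8,3/2]$. For $z\in I_{\pm1}$ we have
\begin{equation}\label{numbers}
|f'(z)|\ge3,\qquad\tfrac7{64}\le\pm z(1-z)\le\tfrac34,\qquad\tfrac15\le|1-2z|\le2 .
\end{equation}
Also $f(I_1)=[7/32,192/125]$ and $f(I_{-1})=[9/32,6]$, and both contain $[3/5,3/2]$ in their interiors. Let $\phi_{\pm1}$ be the inverse of $f$ on $I_{\pm1}$. Put
\[
B_{\pm1}=I_{\pm1}\times[-1,1]\times\{v\ ;\ \|v-v^*\|\le w^*/2\},\qquad|\zeta|=\max\{|z|,|g|/3,\|v\|\},
\]
and write $F=(f+E,F_g,F_v)$, where $E=O(\eta)$ in $C^1$. We use the standard fixed point construction of a hyperbolic set, see \cite{KH}. For $\sigma\in\{-1,1\}^{\mathbb Z}$, define a map on sequences $(\zeta_k)\in\prod_{k\in\mathbb Z}B_{\sigma_k}$ by
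\begin{equation}\label{seq}
\zeta_k\ \longmapsto\ \big(\phi_{\sigma_k}(z_{k+1}-E(\zeta_k)),\ F_g(\zeta_{k-1}),\ F_v(\zeta_{k-1})\big).
\end{equation}
By (\ref{F}) and (\ref{numbers}), for small $\eps$ it maps the product into itself. In the supremum norm, its three components have Lipschitz constants at most $1/3$, $\theta+2/3$ and $1/2$, up to $O(\eta)$. So it is a contraction with constant $3/4$. Its fixed point $(\zeta_k(\sigma))$ is the unique two-sided orbit of $F$ with $\zeta_k\in B_{\sigma_k}$ for all $k$. Along this orbit,
\[
\sigma_kg_{k+1}\ge\tfrac7{64}-\tfrac1{15}-O(\eta)\ge\tfrac1{25}.
\]
Extend the given signs arbitrarily to $k<0$, and start the algorithm at $\zeta_1(\sigma)$. By (\ref{display}), the first claim holds with $c_0=C\eps^4/25$.

By uniqueness and compactness, $\zeta_k(\sigma)$ is continuous in $\sigma$ for the product topology, and shifting $\sigma$ shifts the orbit. If every finite word occurs in $(\sigma_k)_{k\ge0}$, then every two-sided sequence $\sigma'$ is an accumulation point of the forward shifts of $\sigma$. Hence every value $g_1(\sigma')$ is an accumulation point of $(g_k(\sigma))_{k\ge0}$. It remains to show that $g_1$ is injective on the Cantor set of sequences with prescribed entries for $k\le0$.

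Take two distinct such sequences, and let $\Delta\zeta_k$ be the difference of their orbits. Put $D=\sup_{k\le0}|\Delta\zeta_k|$. Then $D>0$, because $\zeta_0$ determines all later signs. By the Lipschitz bounds for (\ref{seq}), every component of every $\Delta\zeta_k$ with $k\le0$, other than $\Delta z_0$, contributes at most $3D/4$ to the norm. So $|\Delta z_0|=D$ and $|\Delta g_0|\le9D/4$. By (\ref{F}) and (\ref{numbers}),
\[
|\Delta g_1|\ge\big(\tfrac15-\tfrac1{15}\cdot\tfrac94-O(\eta)\big)D>0 .
\]
Together with (\ref{display}), this proves the second claim.
\end{proof}

\begin{remark}
From the standard initial iterate $U_0=V_0=I$, the first predictor step solves (\ref{ex}) exactly. The initial iterates in $\Sigma$ constructed above are within $O(\eps^2)$ of this one.
\end{remark}

\begin{remark}\label{rem:sim}
Theorem 4.1 of \cite{Sim} states that $\mu_{k+1}/\mu_k\to0$ under (D) and (SC) from every dual feasible initial iterate, for a range of step lengths that includes ours. In the runs constructed in $\Sigma$, this ratio is bounded below by a positive multiple of $\eps^4$, by Proposition \ref{prop:map}. So the statement fails for the longest step. The difficulty appears to lie in the verification of Condition (52) of \cite{Sim11}. In our notation, that condition asks $V_0$ to be orthogonal to the matrices of $L$ supported on the range of a solution $U$ of maximal rank. In the homogeneous model $U$ itself is such a matrix, and $\ip U{V_0}>0$.
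\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the convergence theorem of Gonzaga and Tapia does not extend to semi-definite programming. On $7\times7$ strictly complementary LSDFPs, the iterates of the predictor-corrector algorithm can be asymptotically periodic with any period, or chaotic, although the duality gap tends to zero and the central path converges. For small neighborhoods this is possible only at singularity degree one. Our results concern the longest predictor step, and the stability in Theorem \ref{thm:main}(a) is among initial iterates with the block structure of the data. We do not know whether Theorem \ref{thm:conv} holds for all admissible $\beta_2$.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BoPa} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

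\bibitem{BG} J.~F. Bonnans and C.~C. Gonzaga. Convergence of interior point algorithms for the monotone linear complementarity problem. {\em Mathematics of Operations Research}, 21:1--25, 1996.

\bibitem{BP} J.~F. Bonnans and F.~A. Potra. On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. {\em Mathematics of Operations Research}, 22:378--407, 1997.

\bibitem{BFGR} H.~Bruin, R.~Fokkink, G.~Gu, and C.~Roos. On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

\bibitem{CB} I.~Castillo and E.~R. Barnes. Chaotic behavior of the affine scaling algorithm for linear programming. {\em SIAM Journal on Optimization}, 11:781--795, 2001.

\bibitem{GT} C.~C. Gonzaga and R.~A. Tapia. On the convergence of the Mizuno-Todd-Ye algorithm to the analytic center of the solution set. {\em SIAM Journal on Optimization}, 7:47--65, 1997.

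\bibitem{HKR} M.~Halick\'a, E.~de~Klerk, and C.~Roos. On the convergence of the central path in semidefinite optimization. {\em SIAM Journal on Optimization}, 12:1090--1099, 2002.

\bibitem{KH} A.~Katok and B.~Hasselblatt. {\em Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{KSS} M.~Kojima, M.~Shida, and S.~Shindoh. Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. {\em Mathematical Programming}, 80:129--160, 1998.

\bibitem{KSH} M.~Kojima, S.~Shindoh, and S.~Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. {\em SIAM Journal on Optimization}, 7:86--125, 1997.

\bibitem{LSZ} Z.-Q. Luo, J.~F. Sturm, and S.~Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. {\em SIAM Journal on Optimization}, 8:59--81, 1998.

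\bibitem{MTY} S.~Mizuno, M.~J. Todd, and Y.~Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. {\em Mathematics of Operations Research}, 18:964--981, 1993.

\bibitem{MST} A.~Mohammad-Nezhad, P.~Sampourmahani, and T.~Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

\bibitem{PS} F.~A. Potra and R.~Sheng. On homogeneous interior-point algorithms for semidefinite programming. {\em Optimization Methods and Software}, 9:161--184, 1998.

\bibitem{PS2} F.~A. Potra and R.~Sheng. A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. {\em SIAM Journal on Optimization}, 8:1007--1028, 1998.

\bibitem{Sim11} C.-K. Sim. Superlinear convergence of an infeasible predictor-corrector path-following interior point algorithm for a semidefinite linear complementarity problem using the Helmberg-Kojima-Monteiro direction. {\em SIAM Journal on Optimization}, 21:102--126, 2011.

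\bibitem{Sim} C.-K. Sim. Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems. arXiv:2211.08215, version of August 2024.

\bibitem{SZ} C.-K. Sim and G.~Zhao. Asymptotic behavior of Helmberg-Kojima-Monteiro (HKM) paths in interior-point methods for monotone semidefinite linear complementarity problems: General theory. {\em Journal of Optimization Theory and Applications}, 137:11--25, 2008.

\bibitem{SWW} S.~Sremac, H.~Woerdeman, and H.~Wolkowicz. Complete facial reduction in one step for spectrahedra. arXiv:1710.07410, 2017.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. {\em SIAM Journal on Optimization}, 10:1228--1248, 2000.

\end{thebibliography}

\appendix
\section{Appendix}

We prove Proposition \ref{prop:map}. All estimates are uniform for $\zeta$ in compact subsets of $\{z>0,\ w>0\}$. From $J=I-\frac14ee^T-h^\circ(h^\circ)^T/\|h^\circ\|^2$ and $\|h^\circ\|^2=\frac34+\frac12(5-\nu)\eps^2+O(\eps^4)$, we get
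\[
J_{11}=\tfrac23+O(\eps^2),\qquad J_{12}=-\tfrac23\nu\eps^2+O(\eps^4),\qquad J_{22}=\|Je_2\|^2=2\eps^2+O(\eps^4).
\]
Hence $Je_2=O(\eps)$, and the vector $\Xi=Je_2+\nu\eps^2zJe_1$ satisfies
\begin{equation}\label{Xi}
\Xi=O(\eps),\qquad\Xi_1=\tfrac23\nu\eps^2(z-1)+O(\eps^4),\qquad\Xi_2=2\eps^2+O(\eps^4).
\end{equation}

\paragraph{The Newton equation.}
On $\Sigma$, both $U$ and $\Delta U$ are diagonal. So (\ref{newton}) splits into four $2\times2$ equations, one for each index of the vectors $a,x,c,d,q$. Dropping the index, we write
\[
U=\begin{pmatrix}a&0\\0&x\end{pmatrix},\qquad V=\begin{pmatrix}c&q\\q&d\end{pmatrix},\qquad V+\Delta V=\begin{pmatrix}c^\sharp&q^\sharp\\q^\sharp&d^\sharp\end{pmatrix}.
\]
Put $\tilde V=U^{1/2}VU^{1/2}$, $D=U^{-1}\Delta U$ and $Z=U^{1/2}(V+\Delta V)U^{1/2}-\mu'I$. By (\ref{Eid}), the equation is $\cE_{I,\tilde V}(Z)=-D$. For the dual HKM direction, the Cayley-Hamilton theorem gives $Z=-((\det\tilde V)D+\tilde VD\tilde V)/\Tr\tilde V$. For the NT direction, $Z=-\tilde V^{1/2}D\tilde V^{1/2}$, where $\tilde V^{1/2}=(\tilde V+\varrho I)/(\Tr\tilde V+2\varrho)^{1/2}$ and $\varrho=(\det\tilde V)^{1/2}$. Setting $\varrho=0$ for the dual HKM direction, we obtain in both cases
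\begin{equation}\label{block}
ac^\sharp+c\Delta a=\mu'-\Phi,\qquad xd^\sharp+d\Delta x=\mu'+\Phi,\qquad q^\sharp=-q\Big((1-\pi)\frac{\Delta a}a+\pi\frac{\Delta x}x\Big),
\end{equation}
where
\[
\Phi=\omega\Big(\frac{\Delta x}x-\frac{\Delta a}a\Big),\qquad\omega=\frac{axq^2}{ac+xd+2\varrho},\qquad\pi=\frac{xd+\varrho}{ac+xd+2\varrho}.
\]
From here on we read these as equations between vectors in $\R^4$, with $\omega_3=\omega_4=0$. Let $\chi=2$ for the dual HKM direction and $\chi=1$ for the NT direction.

\paragraph{The predictor direction.}
By (\ref{coord}), each of $a,x,c,d$ equals $e+O(\eps^2)$. So $\omega_j=q_j^2(\chi/4+O(\eps^2))$ and $\pi_j=1/2+O(\eps^2)$. The unknowns are $\Delta a\in\cA$, $c^\sharp\in\cA^\perp$, $x^\sharp=x+\Delta x\in\cM$ and $\Delta d\in\cM^\perp$. They satisfy
\begin{equation}\label{pred}
ac^\sharp+c\Delta a=\Theta,\qquad x\Delta d+dx^\sharp=-\Theta,\qquad\Theta=\omega\,(e-x^\sharp/x+\Delta a/a).
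\end{equation}
This linear system is nonsingular at $\eta=0$, and its inhomogeneous term is $\omega=O(\eps^4)$. So all the unknowns are $O(\eps^4)$, and
\[
\Theta_j=q_j^2\big(\chi/4+O(\eps^2)\big),\qquad q_j^\sharp=q_j\big(1/2+O(\eps^2)\big).
\]
Project the first equation of (\ref{pred}) onto $\cA^\perp$. Divide the second by $x$, apply $J$, and use $Je_2=O(\eps)$. This gives
\[
c^\sharp=\tfrac14\chi q_2^2\big(e_2-\tfrac14e+O(\eps^2)\big),\qquad x^\sharp=-\tfrac14\chi q_2^2\big(\Xi+O(\eps^3)\big).
\]
Since $c_1=c_3$ and $c_1^\sharp=c_3^\sharp$, the first equation also gives
\begin{equation}\label{a13}
c_1(\Delta a_1-\Delta a_3)=\Theta_1-(a_1-a_3)c_1^\sharp=O(\eps^6).
\end{equation}

\paragraph{The step length.}
By Remark \ref{rem:inv}, we may rescale before the corrector step. After a step of length $\alpha=1-t$, the rescaled point is
\[
\bar a=a+\alpha\Delta a,\quad\bar d=d+\alpha\Delta d,\quad\bar c=c+\frac\alpha tc^\sharp,\quad\bar x=x+\frac\alpha tx^\sharp,\quad\bar q_j^{\,2}=\frac{(tq_j+\alpha q_j^\sharp)^2}t .
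\]
Use $\varsigma=q_2^2/(4t)$ as the step parameter. It increases with $\alpha$, and $\varsigma t=O(\eps^4)$. Uniformly for $q_2^2/4\le\varsigma\le1$, we have
\begin{equation}\label{bar}
\begin{gathered}
\bar a=a+O(\eps^4),\qquad\bar d=d+O(\eps^4),\qquad\bar c=e+\chi\varsigma\big(e_2-\tfrac14e\big)+O(\eps^2),\\
\bar x=x-\chi\varsigma\,\Xi+O(\eps^3),\qquad\bar q_2^{\,2}=\varsigma+O(\eps^2),\qquad\bar q_1^{\,2}=\nu\eps^2z\big(\varsigma+O(\eps^2)\big).
\end{gathered}
\end{equation}
Therefore
\[
\Gamma^2=\sum_{j=1}^4\big[(\bar a_j\bar c_j-1)^2+(\bar x_j\bar d_j-1)^2+2\bar a_j\bar x_j\bar q_j^{\,2}\big]=2\varsigma+\tfrac34\chi^2\varsigma^2+O(\eps^2).
\]
Let $s\in(0,1/8)$ be the positive root of $2s+\frac34\chi^2s^2=\beta_2^2$. The vectors $c^\sharp$ and $x^\sharp$ are analytic in $(\zeta,\eta)$ and divisible by $\eps^4$. So the quantities in (\ref{bar}) are analytic in $(\varsigma,\zeta,\eta)$ near $\varsigma=s$, $\eta=0$. By the implicit function theorem, the first root of $\Gamma^2=\beta_2^2$ is simple, analytic in $(\zeta,\eta)$, and equal to $s+O(\eps^2)$. Up to this root the pair stays positive definite, because $\Gamma<1$. Thus
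\[
1-\bar\alpha=\eps^4w/(4s)+O(\eps^6),
\]
and (\ref{bar}) holds at the step $\bar\alpha$ with $s$ in place of $\varsigma$. By (\ref{coord}) and (\ref{Xi}), $\bar x=e+O(\eps)$ and
\begin{equation}\label{xbar}
\bar x_1=1-\tfrac23\chi s\nu\eps^2(z-1)+O(\eps^2\eta^2),\qquad\bar x_2=1-2\chi s\eps^2+O(\eps^2\eta^2).
\end{equation}

\paragraph{The corrector step.}
At the point (\ref{bar}), the coefficients in (\ref{block}) are
\[
\omega_1=\nu\eps^2z\big(\omega_1^*+O(\eps^2)\big),\qquad\omega_2=\omega_2^*+O(\eps^2),\qquad\pi_j=\pi_j^*+O(\eps^2)\quad(j=1,2).
\]
The starred constants are positive and depend only on $s$ and the direction, and $\omega_2^*\le s/2$. Write the corrected point as $a^+=e+a'$, $c^+=e+c'$, $x^+=e+x'$ and $d^+=e+d'$. Then $a'\in\cA$, $c'\in\cA^\perp$, $x'\in\cM$ and $d'\in\cM^\perp$. With $\mu'=1$, $\Delta a=a^+-\bar a$ and $\Delta x=x^+-\bar x$, equations (\ref{block}) become
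\begin{align}
\bar ac'+\bar ca'&=(\bar a-e)(\bar c-e)-\Phi,\label{c1}\\
\bar xd'+\bar dx'&=(\bar x-e)(\bar d-e)+\Phi.\label{c2}
\end{align}
This linear system in $(a',c',x',d')$ is nonsingular at $\eta=0$, since it is the Newton system at a positive definite pair with the free unknowns $q_1^\sharp,q_2^\sharp$ eliminated. Its inhomogeneous terms come from $(\bar a-e)(\bar c-e)$, $(\bar x-e)(\bar d-e)$, $\omega(\bar a-e)$ and $\omega(\bar x-e)$. All of these are $O(\eps^2)$, the last by (\ref{xbar}). So the unknowns are $O(\eps^2)$, and then $\Phi_2=O(\eps^2)$ and $\Phi_1=O(\eps^4)$. We now compute the new coordinates in turn, marking them with a superscript $+$.

\emph{The coordinate $\xi$.} Divide (\ref{c2}) by $\bar x$ and apply $J$. Since $(\bar x-e)(\bar d-e)=O(\eps^3)$ and $Je_2=O(\eps)$, we get $x'=O(\eps^3)$. Hence $\xi^+=O(\eta)$, and by (\ref{xbar}),
\begin{equation}\label{dx}
\Delta x_1=\eps^2\big(\tfrac23\chi s\nu(z-1)+O(\eta^2)\big),\qquad\Delta x_2=\eps^2\big(2\chi s+O(\eta^2)\big).
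\end{equation}

\emph{The coordinate $\ell'$.} Sum the entries of (\ref{c1}). Since $e,\bar a,a'\in\cA$ and $c',\bar c-e\in\cA^\perp$, the result is $4\eps^2\ell^+=-\Phi_1-\Phi_2$. As $\Delta a_2=\eps^2(\ell^+-\ell)+O(\eps^4)$, this says that
\[
4\ell^+=-\omega_2^*(2\chi s-\ell^++\ell)+O(\eta^2).
\]
Choose $\ell^*=-\chi s\omega_2^*/2$ and $\theta'=\omega_2^*/(4-\omega_2^*)$. Then $\ell^+-\ell^*=-\theta'(\ell-\ell^*)+O(\eta^2)$, that is, $(\ell')^+=-\theta'\ell'+O(\eta)$.

\emph{The coordinate $g$.} Subtracting the third entry of (\ref{c1}) from the first gives
\begin{equation}\label{g}
\bar c_1(a_1^+-a_3^+)=(\bar a_1-\bar a_3)(\bar c_1-1-c_1')-\Phi_1 .
\end{equation}
In particular $a_1^+-a_3^+=O(\eps^4)$. Together with $\ell^+-\ell=O(\eta)$, this shows that $\Delta a=O(\eps^2\eta)$. By (\ref{dx}), therefore,
\[
\Phi_1=-\tfrac23\chi s\nu^2\omega_1^*\eps^4\big(z(1-z)+O(\eta)\big),\qquad\Phi_2=\eps^2\big(2\chi s\omega_2^*+O(\eta)\big).
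\]
By (\ref{a13}), $\bar a_1-\bar a_3=2C\eps^4g+O(\eps^6)$, and by (\ref{bar}), $\bar c_1=1-\chi s/4+O(\eps^2)$. Choose
\[
C=\frac{4\chi s\nu^2\omega_1^*}{3(4-\chi s)},\qquad\theta=\frac{\chi s}{4-\chi s}<\frac1{15}.
\]
Then (\ref{g}) reads $g^+=-\theta g+z(1-z)+O(\eta)$.

\emph{The coordinates $w$ and $z$.} By the last equation of (\ref{block}), $(q_j^+)^2=\bar q_j^{\,2}\big(\pi_j^*\Delta x_j+O(\eps^2\eta)\big)^2$ for $j=1,2$. With (\ref{bar}) and (\ref{dx}), this gives
\[
w^+=w^*+O(\eta),\qquad z^+=\lambda_0\nu^2z(1-z)^2+O(\eta),
\]
where $w^*=s(2\chi s\pi_2^*)^2$ and $\lambda_0=\big(\pi_1^*/(3\pi_2^*)\big)^2$.

\emph{The coordinates $\gamma$ and $\psi$.} Put $\psi^*=2\chi s\omega_2^*$. Equations (\ref{c1}) and (\ref{c2}) now give
\[
c'=\eps^2\big(-\ell^*e-\psi^*e_2+O(\eta)\big),\qquad d'=\eps^2\big(\psi^*e_2+O(\eta)\big).
\]
So $\gamma^+=\gamma^*+O(\eta)$ with $\gamma^*=\psi^*(\frac14e-e_2)$, and $\psi^+=\psi^*+O(\eta)$.

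This proves (\ref{F}) in the supremum norm. Finally, $a^+,c^+,x^+,d^+$ and $(q_j^+)^2$ are analytic in $(\zeta,\eta)$ near $\eta=0$. The new coordinates are obtained from them by analytic operations and division by powers of $\eta$. We have shown that the quotients are bounded as $\eta\downarrow0$, so they are analytic as well. Hence $F-F_0$ is $\eta$ times an analytic function of $(\zeta,\eta)$, and (\ref{F}) holds in the $C^1$ norm. \qed

\end{document}
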